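\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Why does discontinuous interpolation cluster the spectrum of a
two-level discontinuous Galerkin method in 1D?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gander and Lucero Lorca found a discontinuous interpolation operator, a
penalty parameter $\delta_0$ and a relaxation parameter that cluster the
spectrum of a two-level method for the piecewise linear symmetric interior
penalty discretization of the 1D Poisson equation. Their argument is a
long symbolic Fourier computation. We give a short proof, to be checked by
hand, which writes down the eigenvectors using one even and one odd vector
at each coarse node. On a uniform periodic mesh, the eigenvalues of the
error operator are $0$ and $\pm1/(4\delta_0-1)$ at every frequency where
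the coarse operator is invertible. Modulo constants, the remaining
frequency adds one simple eigenvalue, of smaller modulus. The same vectors
show that Dirichlet conditions create at most three exceptional
eigenvalues if the smoother is left unchanged, and that on periodic meshes
the clustering parameters do not minimize the spectral radius.
\end{abstract}

\section{Discontinuous Interpolation and Clustering for a Model Problem}

The speed of a multigrid method depends on how well its interpolation
operator complements its smoother, and since Brandt \cite{Brandt} this has
usually been measured by Local Fourier Analysis (LFA). For discontinuous
Galerkin (DG) discretizations \cite{Arnold}, two-level methods with linear
interpolation were studied in this way in \cite{Hemker,LG}. Gander and
Lucero Lorca \cite{GL} then let the interpolated function jump at the
midpoint of each coarse cell. They discovered that for one choice of the
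parameters, the eigenvalues of the method stop depending on the frequency.
Can one see the reason without computing the eigenvalues as functions of
the frequency?

We use their model problem, the symmetric interior penalty discretization
of $-u''=f$ with linear elements on $J=2n$ cells of size $h$, $n\ge2$.
Cell $j$ carries its two end values $u_{2j-1},u_{2j}$. We write $m'$ for
the other index at the same node as $m$, so that $(2j)'=2j+1$ and
$(2j+1)'=2j$. After multiplication by $h^2$, which does not affect the
method, the matrix is given by
\begin{equation}\label{eq:A}
  (Au)_m=\delta_0u_m+(1-\delta_0)u_{m'}-\tfrac12(u_{m-2}+u_{m+2}),
\end{equation}
and the cell block-Jacobi smoother is $D_c=\delta_0I$. Coarse cell $\ell$
lies between the coarse nodes $\ell$ and $\ell+1$ and carries
$u_{4\ell+1},\dots,u_{4\ell+4}$. On each coarse cell the interpolation is
\[
  P:(x,y)\mapsto\bigl(x,\ cx+(1-c)y,\ (1-c)x+cy,\ y\bigr),
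\]
which is linear interpolation for $c=\frac12$. We assume $\delta_0>1$ and
$0<c<1$ throughout. With $R=\frac12P^\top$, $A_0=RAP$ and one presmoothing
step with relaxation parameter $\alpha$, the preconditioned operator is
$I-E$, where
\[
  E=(I-\Pi)(I-\tau A),\qquad \Pi:=PA_0^{-1}RA,\qquad \tau:=\alpha/\delta_0 .
\]

LFA describes the periodic problem, $u_{m+4n}=u_m$. Here
\[
  u^\top Au=\tfrac12\sum_m(u_{m+2}-u_m)^2
  +(\delta_0-1)\sum_j(u_{2j+1}-u_{2j})^2,
\]
so the kernels of $A$ and $A_0$ consist of the constants. In the periodic
case we therefore identify vectors that differ by a constant. Then $\Pi$
is a well defined projection onto the range of $P$. The space splits into
the $E$-invariant subspaces
\[
  X_\zeta:=\{u:\ u_{m+4}=\zeta u_m\text{ for all }m\},\qquad \zeta^n=1 .
\]
For $\zeta=e^{4\pi ik/J}\ne1$, the space $X_\zeta$ has dimension four, and
the restriction of $E$ to it is the LFA block $\widehat E(k)$ of
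\cite{GL}. For $\zeta=1$ the coarse block is singular, and $X_1$ has
dimension three modulo constants.

The main result of \cite{GL} is that the nonzero eigenvalues of
$\widehat E(k)$ are $\pm\rho$, with $\rho\approx0.19732$ independent of
$k$ and $J$, when $c\in(0,1)$, $\delta_0>1$ and $\alpha\in(0,1)$ are the
roots of
\begin{equation}\label{eq:quartics}
\begin{aligned}
  q_1(c)&:=4c^4-8c^3+8c^2-8c+3,\\
  q_2(\delta_0)&:=12\delta_0^4-32\delta_0^3+24\delta_0^2-4\delta_0-1,\\
  q_3(\alpha)&:=183\alpha^4-352\alpha^3+214\alpha^2-40\alpha-1 .
\end{aligned}
\end{equation}
It is obtained by computing the eigenvalues of $\widehat E(k)$ for general
parameters, solving three nonlinear equations, and checking afterwards
that $k$ drops out. We know of no other proof. The clustering theorem of
Lucero Lorca, McCoid and Outrata \cite{LMO} avoids LFA, but concerns a
different method, with ideal transfer operators and symmetric smoothing.

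Our proof borrows two ideas. The first is the standard comparison of $A$
with the projection onto a complement of the coarse space
\cite{FVZ,Notay}; Lemma~\ref{lem} is an elementary instance. The second
comes from periodic lattice operators, where an eigenvalue that does not
depend on the frequency, a \emph{flat band}, has finitely supported
eigenvectors \cite{Sutherland,SY}. What we add is the explicit pair of
vectors below and its consequences. No result from these references is
needed in the proofs.

\section{Study of the clustering parameters by local eigenvectors}

We use the variables
\[
  b:=2\delta_0-1,\qquad t:=2c-1,\qquad p:=1+bt,
\]
in which \eqref{eq:A} reads
\begin{equation}\label{eq:stencil}
  2(Au)_m=(u_m+u_{m'})+b(u_m-u_{m'})-u_{m-2}-u_{m+2}.
\end{equation}
On a coarse cell, the range of $P$ is spanned by $(1,1,1,1)$ and
$(1,t,-t,-1)$. The orthogonal projection $Q$ onto $\ker P^\top$ thus acts
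on each coarse cell by
\[
  Qu=\frac{e\cdot u}{4}\,e+\frac{o\cdot u}{2(1+t^2)}\,o,\qquad
  e:=(1,-1,-1,1),\quad o:=(t,-1,1,-t).
\]

\begin{lemma}\label{lem}
If $Au=\mu Qu$, then $\Pi u=0$ and $Eu=(1-\tau\mu)u$.
\end{lemma}

\begin{proof}
We have $P^\top Au=\mu P^\top Qu=0$, so $\Pi u=0$. Moreover
$(I-\tau A)u=(1-\tau\mu)u+\tau\mu(u-Qu)$, and $I-\Pi$ annihilates $u-Qu$,
which lies in the range of $P$.
\end{proof}

The equation $Au=\mu Qu$ is local and contains no inverse, so we can study
it on the infinite mesh. Both $A$ and $Q$ annihilate constants and commute
with the reflection $m\mapsto1-m$ about coarse node $0$. We therefore look
for an even and an odd solution, each constant on either side beyond the
two fine cells that touch this node. Marking the node by a bar, we take
\begin{align*}
  v&:=(\dots,\,0,\,0,\,-1,\,bt\mid bt,\,-1,\,0,\,0,\,\dots),\\
  w&:=(\dots,\,-\gamma,\,-\gamma,\,b,\,-1\mid 1,\,-b,\,\gamma,\,\gamma,\,\dots),
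\end{align*}
where $\gamma:=-t\kappa$ and $\kappa:=(b^2-1)/p$, assuming $p\neq0$. Note
that
\begin{equation}\label{eq:kappa}
  b^2-1+b\gamma=\kappa .
\end{equation}
The vectors $Av$, $Qv$, $Aw$ and $Qw$ vanish outside the two coarse cells
that touch the node. By symmetry it is enough to compute their entries
$1,\dots,4$. From \eqref{eq:stencil} and \eqref{eq:kappa} these are
\begin{equation}\label{eq:Avw}
\begin{aligned}
  2Av&=(p+bt,\ -p-b,\ -p+b,\ 1)&&=p\,e+b\,o,\\
  2Aw&=(b-\gamma,\ -b-\kappa,\ -b+\kappa,\ b+\gamma)&&=b\,e+\kappa\,o,
\end{aligned}
\end{equation}
and from the formula for $Q$,
\begin{equation}\label{eq:Qvw}
  4Qv=p\,e+\frac{2(1+bt^2)}{1+t^2}\,o,\qquad
  4Qw=(1+b)\,e+\frac{2(t+b+\gamma-t\gamma)}{1+t^2}\,o .
\end{equation}
For each vector, the coefficient of $e$ determines $\mu$, and the
coefficient of $o$ gives one condition on the parameters. A third
condition centers the spectrum.

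\begin{enumerate}
\item We have $Av=2Qv$ exactly when $b(1+t^2)=2(1+bt^2)$, that is, when
\begin{equation}\label{eq:one}
  b(1-t^2)=2 .
\end{equation}

\item Assume \eqref{eq:one}. Then $b(1+t^2)=2(b-1)$ and
$-bt\gamma=bt^2\kappa=(b-2)\kappa$, so \eqref{eq:kappa} gives
$b(t+b+\gamma-t\gamma)=p+(b-1)\kappa$. Hence
\begin{equation}\label{eq:diff}
  4Qw-2Aw=e+\frac{p}{b-1}\,o .
\end{equation}
We have $Aw=\frac{2b}{b+1}Qw$ exactly when this vector equals
$\frac1b\,2Aw=e+\frac{\kappa}{b}\,o$, that is, when
$bp^2=(b-1)(b^2-1)$. Since $bp^2=b+2b^2t+b^2(b-2)$, the condition is
\begin{equation}\label{eq:two}
  2b^2t=(b-1)^2 .
\end{equation}

\item The choice $\tau=\frac{b+1}{2b+1}$ makes the two values of
$1-\tau\mu$ opposite:
\begin{equation}\label{eq:three}
  1-2\tau=-\rho,\qquad 1-\frac{2b}{b+1}\,\tau=\rho,\qquad
  \rho:=\frac1{2b+1}=\frac1{4\delta_0-1}.
\end{equation}
\end{enumerate}

Condition \eqref{eq:one} says $1-1/b=(1+t^2)/2$, and turns \eqref{eq:two}
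into $(1+t^2)^2=8t$. The function $(1+t^2)^2-8t$ is convex, positive at
$0$, and negative at $\frac15$ and at $1$. It thus has exactly one root in
$(-1,1)$, and this root lies in $(0,\frac15)$. In particular $p>1$ and
$2<b<2.1$. The three conditions therefore have the solution
\begin{equation}\label{eq:params}
  (1+t^2)^2=8t,\qquad c=\frac{1+t}2,\qquad
  \delta_0=\frac12+\frac1{1-t^2},\qquad
  \alpha=\frac{2\delta_0^2}{4\delta_0-1},
\end{equation}
with $c\approx0.56460$, $\delta_0\approx1.51698$, $\alpha\approx0.90815$
and $\rho\approx0.19732$. Since $t>0$, the interpolation is discontinuous.

\begin{theorem}\label{thm}
Take the parameters \eqref{eq:params} and a periodic mesh of $J=2n$ cells.
\begin{enumerate}
\item[(i)] For every $k$ with $e^{4\pi ik/J}\neq1$, the eigenvalues of
$\widehat E(k)$ are $0,0,\rho,-\rho$.
\item[(ii)] Modulo constants, $E$ is diagonalizable. Its eigenvalues are
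$0$, $-\rho$, $\rho$ and $\lambda_0$, with multiplicities $2n-1$, $n$,
$n-1$ and $1$, where
\[
  \lambda_0:=1-\frac{2b(b^2-1)}{4b^2-1}\approx0.17925,\qquad
  0<\lambda_0<\rho .
\]
\item[(iii)] The parameters are the unique roots of \eqref{eq:quartics}
with $0<c<1$, $\delta_0>1$ and $0<\alpha<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
On each $X_\zeta$, the range of $E$ lies in the range of $I-\Pi$, which
has dimension two. If Lemma~\ref{lem} provides two independent
eigenvectors in $X_\zeta$, they span the latter range, and all other
eigenvalues on $X_\zeta$ are zero. If their two eigenvalues are nonzero,
$E$ is also diagonalizable on $X_\zeta$.

(i) Let $v^\ell$ and $w^\ell$ be the translates of $v$ and $w$ to coarse
node $\ell$. The vectors $v^\ell$ and $y^\ell:=w^\ell-w^{\ell+1}$ have
finite support, so
\[
  V_\zeta:=\sum_{\ell\in\mathbb Z}\zeta^\ell v^\ell,\qquad
  Y_\zeta:=\sum_{\ell\in\mathbb Z}\zeta^\ell y^\ell
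\]
are well defined elements of $X_\zeta$. They solve $Au=\mu Qu$ with
$\mu=2$ and $\mu=\frac{2b}{b+1}$ respectively. For $\zeta\ne1$ neither is
constant: $V_\zeta$ has the entries $bt$ and $-1$, and $Y_\zeta$ jumps by
$2(1-\zeta^{-1})$ at coarse node $0$. By Lemma~\ref{lem} and
\eqref{eq:three}, they are eigenvectors for $-\rho$ and $\rho$.

(ii) It remains to treat $X_1$, where $V_1$ is still an eigenvector for
$-\rho$. Let $s$ equal $(p,\,-b-t,\,b+t,\,-p)$ on every coarse cell. Then
\eqref{eq:stencil} gives $As=(b^2-1)\,o$, while $e\cdot s=0$ and, by
\eqref{eq:one}, $o\cdot s=4(b-1+t)$. Hence
\begin{equation}\label{eq:mu0}
  As=\mu_0Qs,\qquad \mu_0=\frac{(b-1)(b^2-1)}{b(b-1+t)} .
\end{equation}
By \eqref{eq:two}, $b-1+t=(b^2-1)(2b-1)/(2b^2)$. Thus
$\mu_0=2b(b-1)/(2b-1)$ and $1-\tau\mu_0=\lambda_0$. From $b>2$ we get
$\mu_0>\frac{2b}{b+1}$, so $\lambda_0<\rho$. From $2<b<2.1$ we get
$2b(b^2-1)<15<4b^2-1$, so $\lambda_0>0$. Adding up over the $n$ values of
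$\zeta$ gives the multiplicities.

(iii) We have $0<\alpha<1$ because $(\delta_0-1)^2<\frac12$. Expanding
gives
\begin{align*}
  4q_1(c)&=(1+t^2)^2-8t,\\
  4q_2(\delta_0)&=4b^3(b-2)-(b-1)^4,\\
  (4\delta_0-1)^4\,q_3\Bigl(\frac{2\delta_0^2}{4\delta_0-1}\Bigr)
  &=q_2(\delta_0)\,
  (244\delta_0^4-288\delta_0^3+120\delta_0^2-20\delta_0+1).
\end{align*}
The first line vanishes by \eqref{eq:params}. The second vanishes by
squaring \eqref{eq:two} and using $bt^2=b-2$, and then so does the third.
Uniqueness of $c$ was shown above. The polynomial
$q_2(1+x)=12x^4+16x^3-4x-1$ has only one positive root, by Descartes' rule
of signs. Finally, $q_3(\frac12)\neq0$ and
$16x^4q_3(\frac12+\frac1{2x})=183+28x-158x^2+12x^3-x^4$ is strictly
concave, so $q_3$ has at most two real roots. One of them is negative,
since $q_3(0)<0$.
\end{proof}

Part (i), with the identification (iii), is the result of \cite{GL}. Part
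(ii) settles the frequency at which $\widehat E(k)$ is not defined, which
is not treated separately there. It shows that, modulo constants, the
spectral radius is $\rho$ on every such mesh, and that GMRES in exact
arithmetic solves the preconditioned system in at most four steps.

\section{Further Results}

Two more observations are made in \cite{GL} on the basis of experiments.
The first is that the clusters survive Dirichlet conditions, with a few
extra eigenvalues. This follows at once from the finite support of our
eigenvectors.

\begin{proposition}\label{prop:dir}
Let $A$ be symmetric positive definite and agree with \eqref{eq:A},
truncated to the indices $1,\dots,4n$, outside its first and last
$2\times2$ diagonal blocks. With $D_c=\delta_0I$ and the parameters
\eqref{eq:params}, at most three eigenvalues of $E$, counted with
multiplicity, differ from $0$ and $\pm\rho$. In exact arithmetic, GMRES
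solves the preconditioned system in at most six steps.
\end{proposition}

\begin{proof}
The vectors $v^1,\dots,v^{n-1}$ and $y^1,\dots,y^{n-2}$ are supported in
the indices $3,\dots,4n-2$, so they remain eigenvectors for $-\rho$ and
$\rho$. The $v^\ell$ are independent because their supports are disjoint.
The $y^\ell$ are independent because $\sum a_\ell y^\ell$ jumps by
$2(a_\ell-a_{\ell-1})$ at node $\ell$, where $a_0=0$. Since $E$ has rank
at most $2n$, its kernel and these $2n-3$ vectors span an invariant
subspace of codimension at most three, on which $E(E^2-\rho^2I)=0$. This
gives the eigenvalue count and a minimal polynomial of degree at most six.
Finally, $I-E$ is invertible. Indeed, $Eu=u$ implies $\Pi u=0$ and
$(I-\Pi)Au=0$, so $Au$ lies in both $\ker P^\top$ and the range of $P$,
whence $u=0$.
\end{proof}

Six is also the iteration count reported in \cite{GL}, where the boundary
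blocks are not written out.

The second observation is that the clustering choice improves on the best
spectral radius $0.2$ found with continuous interpolation. On the evidence
of equioscillation and of a plot, it is also described there as optimal.
For the periodic problem we can confirm the improvement, but the choice is
not a global minimizer.

\begin{proposition}\label{prop:opt}
Consider $E$ modulo constants on a periodic mesh of $J=2n$ cells.
\begin{enumerate}
\item[(i)] If $c=\frac12$ and $n$ is even, the spectral radius is at least
$\frac15$ for all $\delta_0>1$ and all real $\alpha$.
\item[(ii)] If $c=\frac25$, $\delta_0=\frac{37}{24}$ and
$\alpha=\frac{1369}{1488}$, the spectral radius is
$\frac6{31}\approx0.19355$, which is smaller than for \eqref{eq:params}.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\zeta\ne1$ let $W_\zeta:=Y_\zeta/(1-\zeta^{-1})$, so that
$AW_\zeta=\sum\zeta^\ell Aw^\ell$ and $QW_\zeta=\sum\zeta^\ell Qw^\ell$.
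Put $\sigma:=1+\zeta$ and $d:=1-\zeta$. Reflection fixes $e$ and changes
the sign of $o$. On coarse cell $0$, passing from $v$ to $V_\zeta$
therefore multiplies the coefficients of $e$ and $o$ in \eqref{eq:Avw} and
\eqref{eq:Qvw} by $\sigma$ and $d$. Passing from $w$ to $W_\zeta$
multiplies them by $d$ and $\sigma$.

(i) For $t=0$, this rule shows that $V_1$, $V_{-1}$ and $W_{-1}$ solve
$Au=\mu Qu$ with $\mu=2$, $b$ and $\frac{2b}{b+1}$. The ratio of the
largest to the smallest of these is
$\max(1+\frac1b,\frac{b+1}2)\ge\frac32$. For every $\tau$, one of them
thus satisfies $|1-\tau\mu|\ge\frac15$.

(ii) Here $t=-\frac15$, $b=\frac{25}{12}$ and $p=\frac7{12}$. Conditions
\eqref{eq:one} and \eqref{eq:three} hold with $\rho=\frac6{31}$, and
$V_\zeta$ is an eigenvector for $-\rho$. It suffices to find in each
$X_\zeta$ a nonconstant solution of $Au=\mu Qu$ with
$\frac{2b}{b+1}\le\mu<2$. For $\zeta=1$ we take $s$, since \eqref{eq:mu0}
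gives $\mu_0=\frac{6253}{3180}$. For $\zeta\ne1$, by \eqref{eq:Avw} and
\eqref{eq:diff} we have on coarse cell $0$
\begin{gather*}
  2AV_\zeta=p\sigma\,e+bd\,o,\qquad 2AW_\zeta=bd\,e+\kappa\sigma\,o,\\
  2(2Q-A)W_\zeta=d\,e+\frac{p\sigma}{b-1}\,o .
\end{gather*}
Since $d^2=-\zeta|d|^2$ and $\sigma^2=\zeta|\sigma|^2$, Cramer's rule
gives $(2Q-A)W_\zeta=\eta AW_\zeta+\xi AV_\zeta$ for some $\xi$, with
\[
  \eta=\frac{b|d|^2+\frac{p^2}{b-1}|\sigma|^2}
            {b^2|d|^2+(b^2-1)|\sigma|^2}.
\]
This is a weighted mean of $\frac1b=\frac{12}{25}$ and
$\frac{p^2}{(b-1)(b^2-1)}=\frac{588}{6253}$, so $0<\eta\le\frac1b$. The
vector $u=W_\zeta+(\xi/\eta)V_\zeta$ jumps by $2$ at node $0$ and
satisfies $(2Q-A)u=\eta Au$. It is thus a solution with
$\mu=2/(1+\eta)$, as required.
\end{proof}

\section{Conclusion}

For the 1D model problem, the clustering found in \cite{GL} comes from one
even and one odd vector attached to each coarse node. Each vector imposes
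one equation on the penalty and the discontinuity parameter, and the
relaxation parameter centers the two resulting eigenvalues. Evaluating the
stencil at four entries of each vector replaces the symbolic eigenvalue
computation. It also gives the closed form $\rho=1/(4\delta_0-1)$ and
explains why boundary conditions disturb only a few eigenvalues. We have
not determined which parameters minimize the spectral radius, and we make
no claim about higher dimensions, where the experiments in \cite{GL} show
no clustering.

\end{document}
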